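# Stable solutions of the inverse damped gyroscopic eigenvalue problem and gyroscopic stabilization under circulatory forces

Claude

*Autonomous unpublished manuscript*

**Abstract** A pencil $\lambda^2M+\lambda(C+G)+K+N$ of order $n$ may reproduce $k$ stable measured eigenpairs $(X,\Lambda)$ and still be unstable. In this paper, we study when this defect can be removed, assuming $M\succ0$ and allowing indefinite damping $C$. For $n\ge2k$, we prove that a matching model with $K\succ0$ can be replaced by a stable matching model with the same $M,C$ and positive definite stiffness if and only if $\mathrm{Tr}(M^{-1}C)+\mathrm{Tr}\,\Lambda>0$. For even $n\ge2k$, the stiffness can also be kept if $\mathrm{Tr}(M^{-1}C)+2\,\mathrm{Tr}\,\Lambda>0$, and the factor 2 is optimal. We also solve the gyroscopic stabilization problem for every circulatory matrix $N\ne0$, provided that $n$ is even, $C\succeq0$ or $K\succeq0$. In these cases a stabilizing $G$ exists if and only if $\mathrm{Tr}(M^{-1}C)>0$ and $\det(K+N)>0$.

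**Keywords** Inverse damped gyroscopic eigenvalue problem · Model updating · Gyroscopic stabilization · Circulatory forces · Indefinite damping

**Mathematics Subject Classification** 15A18 · 15A22 · 65F18 · 70J25 · 93D15

## 1 Introduction

We use the following conventions.

- Matrices are real unless stated otherwise. The spaces of symmetric and skew-symmetric $n\times n$ matrices are $\mathscr S^n$ and $\mathscr K^n$. A matrix $B$ is *accretive* if $B+B^T\succ0$. All principal minors of an accretive matrix are positive.
- For a subspace $\mathcal V$ with orthonormal basis matrix $V$, we write $B|_{\mathcal V}:=V^TBV$. The empty matrix has trace 0 and determinant 1.
- A polynomial is *stable* if its zeros lie in the open left half-plane. A matrix or pencil is stable if its characteristic polynomial is.
- A *model* is a tuple $(M,C,K,G,N)$ with $M,C,K\in\mathscr S^n$, $G,N\in\mathscr K^n$ and $M\succ0$. We set
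$$D:=C+G,\qquad P:=K+N,\qquad Q(\lambda):=\lambda^2M+\lambda D+P,\qquad T:=\mathrm{Tr}(M^{-1}C).$$
The model is stable if $Q$ is stable.

The five matrices are the mass, damping, stiffness, gyroscopic and circulatory matrices of the system $M\ddot x+D\dot x+Px=0$; see the survey [1]. Model updating corrects them so that measured eigendata are reproduced. The data are a matrix $X\in\mathbb R^{n\times k}$ of rank $k\ge1$ and a matrix $\Lambda\in\mathbb R^{k\times k}$. We call a model a *solution* if
$$MX\Lambda^2+(C+G)X\Lambda+(K+N)X=0.\tag{1.1}$$

Baruch [2] corrected the stiffness while treating the mass as known. Chu, Kuo and Lin [3] constructed symmetric solutions with definite mass and stiffness. Bai, Chu and Sun [4] computed nearest symmetric solutions, and Lin, Dong and Chu [5] treated further structures by semidefinite programming. The *inverse damped gyroscopic eigenvalue problem* (IDGEP) asks for the tuple nearest to a given estimate that satisfies (1.1) with $M,K\succeq0$. Xiao, Gu and Zhang [6] solved it by a smoothing Newton method. Lu and Zhang [7] gave an augmented Lagrangian method with an iteration-complexity bound.

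The constraints of the IDGEP do not control the $2n-k$ unmeasured eigenvalues. Since $C$ may be indefinite and $N$ may be nonzero, data from a stable structure can produce an unstable model. In this paper, we ask when a stable solution exists and which matrices must be changed to reach it.

**Remark 1.1** Congruence transformations preserve $T$ and the spectrum. Together with a change of basis in the range of $X$, they allow us to assume that
$$M=I,\qquad X=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\\C_2^T&C_4\end{bmatrix},\tag{1.2}$$
with $\Lambda$ replaced by a similar matrix. The subscript 1 marks the leading $k\times k$ block of a coefficient. The eigenvalues of $Q$ have sum $-T$ and product $\det P/\det M$. Hence every stable model satisfies
$$T>0,\qquad\det(K+N)>0.\tag{1.3}$$
For a solution, $Q(\lambda)X=(\lambda MX+MX\Lambda+DX)(\lambda I-\Lambda)$, so $\det(\lambda I-\Lambda)$ divides $\det Q(\lambda)$. Summing the other eigenvalues shows that every stable solution satisfies
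$$T+\mathrm{Tr}\,\Lambda>0.\tag{1.4}$$

If no data are imposed and only $G$ may change, we obtain the gyroscopic stabilization problem of Thomson and Tait [8]. By the Kelvin–Tait–Chetaev theorem, no $G$ works when $N=0$, $C\succ0$ and $K$ has a negative eigenvalue. Kliem and Pommer [9] and Damm and Homeyer [10] considered indefinite damping with $N=0$ and $K\succ0$. Recently, Hao [11] settled that case: a stabilizing $G$ exists if and only if $T>0$ and $\mathrm{Tr}(K^{-1}C)>0$. Systems with $N\ne0$ were studied by Merkin [12], Kosov [13] and Kirillov [14], among others. We know of no earlier necessary and sufficient condition for them that covers arbitrary order and arbitrary damping.

Our results correspond to three choices of the matrices that may be changed.

(a) *Changing $G$, without data* (Theorem 3.3). Let $N\ne0$, and let $n$ be even, $C\succeq0$ or $K\succeq0$. Then a stabilizing $G$ exists if and only if (1.3) holds. In these cases any nonzero circulatory matrix, whatever its size or rank, removes both the Kelvin–Tait–Chetaev obstruction and the second trace condition of [11].

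(b) *Changing $K,G,N$* (Theorem 4.4). Let $\Lambda$ be stable and $n\ge2k$. A solution with $K\succ0$ can be replaced by a stable solution with the same $M,C$ and positive definite stiffness if and only if (1.4) holds. If $N=0$, this can be done without introducing circulatory forces.

(c) *Changing $G,N$* (Theorem 4.6). Let $\Lambda$ be stable and let $n\ge2k$ be even. Every solution with $T+2\,\mathrm{Tr}\,\Lambda>0$ can be replaced by a stable solution with the same $M,C,K$. Neither the factor 2 nor the bound on the even order $n$ can be improved. A version for odd $n$ holds under additional assumptions.

The proofs borrow several ideas. The separation of fast and slow modes under strong gyroscopic forces is classical [12]. Graded scalings go back to Fisher and Fuller [15], and the averaging of damping by fast rotations is taken from Crauel, Damm and Ilchmann [16]. Induction over subspaces of codimension two is the method of [11]. The main new ingredients are the connectedness argument in Lemma 2.4, the factorization (4.5) combined with Lemma 4.1, and the data-preserving update (4.8).

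Section 2 collects technical results. Section 3 treats the gyroscopic matrix alone, and Sect. 4 constructs stable solutions of (1.1). Examples on sharpness follow in Sect. 5, and Sect. 6 states what remains open.

## 2 Technical results

We begin with three known facts. Part (a) is the Fisher–Fuller theorem [15,17]. For (b) and (c), see [18].

**Lemma 2.1**

(a) *If all leading principal minors of $B$ are positive, then $\Delta B$ has distinct positive eigenvalues for some positive diagonal $\Delta$.*

(b) *Every real square matrix is orthogonally similar to one with constant diagonal.*

(c) *Let $A$ have simple eigenvalues $\gamma_j$, with right and left eigenvectors normalized by $l_j^*r_j=1$. As $t\to\infty$, the eigenvalues of $tA+B$ are $t\gamma_j+l_j^*Br_j+o(1)$.*

**Remark 2.2** For nonsingular $B$, Jacobi's identity gives
$$\det B|_{\mathcal V}=\det B\cdot\det\big(B^{-1}|_{\mathcal V^\perp}\big).\tag{2.1}$$
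When this number is nonzero, the Schur complement of $B|_{\mathcal V}$ in $B$ is $B/\mathcal V:=(B^{-1}|_{\mathcal V^\perp})^{-1}$. If $B$ is nonsymmetric, then $B|_{\mathcal V}$ is nonsymmetric for an open dense set of subspaces $\mathcal V$ of any fixed dimension at least two. Indeed, symmetry of $B|_{\mathcal V}$ is a nontrivial polynomial condition on a basis of $\mathcal V$.

The next lemma locates the spectrum under a strong update. Here and below, we pass from locally uniform convergence of analytic functions to convergence of their zeros by Hurwitz's theorem.

**Lemma 2.3** *Let $M=I$. Let $\Gamma\in\mathscr K^n$ have kernel $\mathcal V$ and simple nonzero eigenvalues $\gamma_1,\dots,\gamma_{2m}$, with unit eigenvectors $z_j$. Let $F$ vanish on $\mathcal V$ and have range in $\mathcal V^\perp$. As $t\to\infty$, the eigenvalues of $Q_t(\lambda):=Q(\lambda)+t\Gamma(\lambda I-F)$ behave as follows.*

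(a) *There are $2m$ eigenvalues of the form $-t\gamma_j-z_j^*(D+F)z_j+o(1)$. Their real parts tend to $-\mathrm{Re}\,z_j^*(C+F)z_j$.*

(b) *The others converge to the zeros of $\det(\lambda I-F|_{\mathcal V^\perp})\det Q(\lambda)|_{\mathcal V}$.*

(c) *If $F=0$ and $P$, $P|_{\mathcal V}$ are nonsingular, then exactly $2m$ eigenvalues tend to zero. Multiplied by $t$, they converge to the zeros of $\det(P/\mathcal V+\mu\Gamma|_{\mathcal V^\perp})$.*

*Proof* For $\lambda=-t\gamma_j+\zeta$ with $\zeta$ bounded, we have
$$\lambda^{-1}Q_t(\lambda)=t(\Gamma-\gamma_jI)+\zeta I+D+\gamma_j^{-1}\Gamma F+o(1).$$
Take the determinant in a unitary eigenbasis of $\Gamma$ and divide by $t^{n-1}$. Since $z_j^*\Gamma=\gamma_jz_j^*$, the limit is a nonzero multiple of $\zeta+z_j^*(D+F)z_j$. This proves (a). Next,
$$t^{-2m}\det Q_t(\lambda)\to\det\Gamma|_{\mathcal V^\perp}\cdot\det(\lambda I-F|_{\mathcal V^\perp})\cdot\det Q(\lambda)|_{\mathcal V}.\tag{2.2}$$
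The limit has degree $2n-2m$, which proves (b). Finally, for $F=0$,
$$\det Q_t(\mu/t)\to\det(P+\mu\Gamma)=\det P|_{\mathcal V}\cdot\det(P/\mathcal V+\mu\Gamma|_{\mathcal V^\perp}),$$
and (c) follows. □

The last lemma of this section finds a plane on which a determinant condition and a trace condition hold together, although the two matrices are unrelated.

**Lemma 2.4** *Let $n\ge4$ be even, $\det B>0$, $C\in\mathscr S^n$ and $\mathrm{Tr}\,C>0$. Then some two-dimensional subspace $\mathcal W$ satisfies*
$$\det B|_{\mathcal W}>0,\qquad0<\mathrm{Tr}\,C|_{\mathcal W}<\mathrm{Tr}\,C.$$

*Proof* Let $\mathcal U$ be the open set of planes with $\det B|_{\mathcal W}>0$. The matrix $B$ has an even number of negative eigenvalues and an even number of positive eigenvalues. It therefore has a real Schur form with $2\times2$ diagonal blocks of positive determinant. Hence $\mathbb R^n$ is an orthogonal sum of $n/2$ planes in $\mathcal U$.

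On these planes, the mean of $\mathrm{Tr}\,C|_{\mathcal W}$ is $2\,\mathrm{Tr}\,C/n\in(0,\mathrm{Tr}\,C)$. If the closure $\overline{\mathcal U}$ is connected, this value is attained on $\overline{\mathcal U}$, and a nearby plane of $\mathcal U$ proves the lemma. It remains to prove connectedness.

Define
$$q(x,y):=(x^TBx)(y^TBy)-(x^TBy)(y^TBx).\tag{2.3}$$
Then $q(x,y)>0$ exactly when $x,y$ span a plane in $\mathcal U$. For fixed $x$, this is a quadratic form in $y$. If it is positive at $y$ and $y'$, it is positive on the segment from $y$ to one of $\pm y'$. Consequently, *two planes of $\mathcal U$ with a common line lie in the same component of $\mathcal U$.* Let $S:=(B+B^T)/2$ and consider two cases.

(A) $Sx_0=0$ for some $x_0\ne0$. Then $q(x_0,y)=(y^TBx_0)^2$ and $Bx_0\ne0$. After a small move within $\mathcal U$, any plane of $\mathcal U$ contains a vector $y$ with $y^TBx_0\ne0$. It then shares a line with $\mathrm{span}\{x_0,y\}\in\mathcal U$. All planes of the latter form contain $x_0$, so $\mathcal U$ is connected.

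(B) $S$ is nonsingular. Replacing $B$ by $-B$ does not change $\mathcal U$, so we may assume that $S$ has at least two positive eigenvalues. Let $\mathcal U_\pm\subset\mathcal U$ be the sets of planes on which $\pm S$ is positive definite. The set $\mathcal U_+$ is connected: shrinking the components in the negative spectral subspace of $S$ deforms it onto the connected set of planes in the positive spectral subspace. In the same way, $\mathcal U_-$ is connected or empty.

A plane in $\mathcal U\setminus\mathcal U_-$ contains a vector $x\neq0$ with $x^TSx\ge0$. After a small move it contains one with $x^TSx>0$, and this vector lies in a plane of $\mathcal U_+$. Thus every component of $\mathcal U$ meets $\mathcal U_+$ or $\mathcal U_-$.

If $\mathcal U_-\ne\emptyset$, choose $S$-orthogonal vectors $e_1,e_2,f_1,f_2$ with $e_i^TSe_i=1$ and $f_i^TSf_i=-1$. The plane $\mathrm{span}\{e_1+\theta f_1,e_2+\theta f_2\}$ lies in $\mathcal U_+$ for $0\le\theta<1$ and in $\mathcal U_-$ for $\theta>1$. So the closures of $\mathcal U_+$ and $\mathcal U_-$ meet, and $\overline{\mathcal U}$ is connected. □

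## 3 Stabilization by the gyroscopic matrix alone

We first construct a single skew-symmetric matrix that stabilizes both the fast and the slow modes of Lemma 2.3.

**Lemma 3.1** *Let $n$ be even, $P\ne P^T$, $\det P>0$, $C\in\mathscr S^n$ and $\mathrm{Tr}\,C>0$. Then there is a nonsingular $\Gamma\in\mathscr K^n$ with simple eigenvalues such that $z^*Cz>0$ for every eigenvector $z$ of $\Gamma$, and $\det(P+\mu\Gamma)$ is stable.*

*Proof* We use induction on $n$. For $n=2$, take $\Gamma:=P-P^T$ and $\nu:=p_{12}-p_{21}\ne0$. Then
$$\det(P+\mu\Gamma)=\nu^2\mu^2+\nu^2\mu+\det P,$$
and the unit eigenvectors of $\Gamma$ satisfy $z^*Cz=\frac12\mathrm{Tr}\,C$.

For $n\ge4$, apply Lemma 2.4 to $B=P^{-1}$ and put $\mathcal V:=\mathcal W^\perp$. The inequalities obtained are strict. By Remark 2.2, we may therefore also assume that $P^{-1}|_{\mathcal W}$ and $P|_{\mathcal V}$ are nonsymmetric. By (2.1), both $P|_{\mathcal V}$ and $P/\mathcal V$ have positive determinant. The induction hypothesis gives $\Gamma_{\mathcal V}$ for the pair $(P|_{\mathcal V},C|_{\mathcal V})$ and $\Gamma_{\mathcal W}$ for the pair $(P/\mathcal V,C|_{\mathcal W})$.

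Set $\Gamma:=\Gamma_{\mathcal V}\oplus s\Gamma_{\mathcal W}$ and $f_s(\mu):=\det(P+\mu\Gamma)$. For large $s$, the eigenvalues of $\Gamma$ are simple and its eigenvectors are those of the two blocks. Moreover, as $s\to\infty$,
$$s^{-2}f_s(\mu)\to\mu^2\det\Gamma_{\mathcal W}\det(P|_{\mathcal V}+\mu\Gamma_{\mathcal V}),\qquad f_s(\mu/s)\to\det P|_{\mathcal V}\det(P/\mathcal V+\mu\Gamma_{\mathcal W}).$$
By the first limit, $n-2$ zeros of $f_s$ converge to points of the open left half-plane. By the second, the two zeros that tend to the origin also lie in that half-plane for large $s$. □

The next lemma allows the kernel of the update to be prescribed. If the kernel contains the columns of $X$, the update preserves (1.1).

**Lemma 3.2** *Let a model with $\det P>0$ and a subspace $\mathcal V$ of positive even codimension be given. Suppose that $Q|_{\mathcal V}$ is stable, $\mathrm{Tr}((M|_{\mathcal V})^{-1}C|_{\mathcal V})<T$, and $P^{-1}|_{\mathcal V^\perp}$ is nonsymmetric. Then there is $\Gamma\in\mathscr K^n$ with kernel $\mathcal V$ such that $(M,C,K,G+t\Gamma,N)$ is stable for all large $t$.*

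*Proof* The hypotheses are invariant under changes of coordinates, so let $M=I$. Stability of $Q|_{\mathcal V}$ gives $\det P|_{\mathcal V}>0$. Hence $P/\mathcal V$ is nonsymmetric with positive determinant, and $\mathrm{Tr}\,C|_{\mathcal V^\perp}>0$. Apply Lemma 3.1 to this pair and extend $\Gamma$ by zero on $\mathcal V$. For large $t$, Lemma 2.3 with $F=0$ places every eigenvalue in the open left half-plane. □

We can now state the main result of this section.

**Theorem 3.3** *Let $M\succ0$, $C,K\in\mathscr S^n$ and $0\ne N\in\mathscr K^n$. If $n$ is odd, assume that $C\succeq0$, or that $K\succeq0$, or that some real vector $v$ satisfies*
$$v^TKv>0,\qquad0<v^TCv<T\,v^TMv.\tag{3.1}$$
*Then $(M,C,K,G,N)$ is stable for some $G\in\mathscr K^n$ if and only if*
$$\mathrm{Tr}(M^{-1}C)>0\quad\text{and}\quad\det(K+N)>0.$$
*In that case there is $\Gamma\in\mathscr K^n$ such that $G=t\Gamma$ is stabilizing for all large $t$.*

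*Proof* Necessity is (1.3). For sufficiency, let $M=I$. If $n$ is even, apply Lemma 3.2 with $\mathcal V=\{0\}$ and $G=0$.

Let $n$ be odd, so that $n\ge3$. We first check that (3.1) is solvable. If $K\preceq0$, then $\epsilon I-P$ is accretive for all $\epsilon>0$, which forces $\det P\le0$. Hence the open set $\{v:v^TKv>0\}$ is nonempty. The open set $\{v:0<v^TCv<Tv^Tv\}$ is also nonempty, because the Rayleigh quotient of $C$ takes the value $T/n$. If $K\succeq0$, the first set is dense. If $C\succeq0$, then $C$ and $TI-C$ are nonzero and positive semidefinite, so the second set is dense. In either case the two sets meet.

By Remark 2.2, we can choose $v$ in (3.1) so that $P^{-1}|_{v^\perp}$ is nonsymmetric. The quadratic $v^TQ(\lambda)v$ has positive coefficients and is therefore stable. Lemma 3.2 applies with $\mathcal V=\mathrm{span}\{v\}$. □

Together with [11], this decides gyroscopic stabilizability in every dimension when the damping or the stiffness is positive semidefinite.

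**Corollary 3.4** *Let $M\succ0$, and let $C\succeq0$ or $K\succeq0$. A stabilizing $G$ exists if and only if $T>0$ and one of the following holds:*

(i) *$N\ne0$ and $\det(K+N)>0$;*

(ii) *$N=0$, $K\succ0$ and $\mathrm{Tr}(K^{-1}C)>0$.*

*Proof* Only $N=0$ remains. If the model is stable and $C\succeq0$, the energy $\dot x^TM\dot x+x^TKx$ is nonincreasing and tends to zero along every motion, so $K\succeq0$. Under either hypothesis, stability and (1.3) thus give $K\succ0$. The theorem of Hao quoted in Sect. 1 completes the proof. □

**Remark 3.5** Suppose that $\Gamma$ has kernel $\mathrm{span}\{v\}$ and that $G=t\Gamma$ is stabilizing for all large $t$. The limit (2.2), which does not need simple eigenvalues, shows that the zeros of $v^TQ(\lambda)v$ lie in the closed left half-plane and have sum at least $-T$. Hence (3.1) with nonstrict inequalities is necessary for this kind of stabilization.

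## 4 Stable solutions of the IDGEP

### 4.1 Prescribed mass and damping

We need three more lemmas. The first is a version of stabilization by rotation [16] in which the rotation is both constrained and distorted.

**Lemma 4.1** *Let $E\in\mathbb R^{h\times h}$ be accretive and let $B\in\mathbb R^{2h\times2h}$ have positive trace. Then there are a nonsingular $L$ and $J\in\mathscr K^h$ such that*
$$B_t:=B+\begin{bmatrix}0&-tEL^T\\tL&J\end{bmatrix}$$
*has all its eigenvalues in the open right half-plane for all large $t$.*

*Proof* Let $B_1,B_4$ be the diagonal $h\times h$ blocks of $B$. Suppose that $H:=LEL^T=\Theta\Sigma^2\Theta^{-1}$, where $\Theta$ is real and $\Sigma=\mathrm{diag}(\omega_j)$ has distinct positive entries. The similarity by $\Theta^{-1}L\oplus\Theta^{-1}$ turns the coefficient of $t$ into
$$\begin{bmatrix}0&-\Sigma^2\\I&0\end{bmatrix}.$$
Its eigenvalue $\gamma=\pm i\omega_j$ has the right eigenvector $(\gamma e_j;e_j)$ and the left row eigenvector $\frac12(\gamma^{-1}e_j^T,e_j^T)$. In Lemma 2.1(c), the off-diagonal blocks of $B$ contribute purely imaginary terms. So the real parts of the eigenvalues of $B_t$ tend to
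$$\tfrac12\big[\Theta^{-1}(LB_1L^{-1}+B_4+J)\Theta\big]_{jj},\qquad j=1,\dots,h.\tag{4.1}$$
These numbers have sum $\frac12\mathrm{Tr}\,B$, and it suffices to make them equal.

(A) $E$ is symmetric. By Lemma 2.1(b), choose orthogonal $\Theta,O$ such that $\Theta^TB_4\Theta$ and $O^TE^{-1/2}B_1E^{1/2}O$ have constant diagonals. Take $\Sigma=\mathrm{diag}(1,\dots,h)$, $L=\Theta\Sigma O^TE^{-1/2}$ and $J=0$.

(B) $E$ is nonsymmetric. We claim that for a dense set of $L$, only scalar matrices commute with both $H$ and $H^T$. This says that a linear system with coefficients polynomial in $L$ has its largest possible rank, so one example suffices.

A congruence brings $E$ to $I+N_0$ with $0\ne N_0\in\mathscr K^h$. Each off-diagonal entry of $O^TN_0O$ is a nonzero analytic function of $O\in SO(h)$, so a further congruence makes all of them nonzero. Now apply the congruence by $\mathrm{diag}(1,\dots,h)$. A matrix commuting with the resulting symmetric part is diagonal. If it also commutes with the skew-symmetric part, it is scalar. This proves the claim.

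By Lemma 2.1(a), $H$ has distinct positive eigenvalues for some $L=\Delta^{1/2}$, and hence for all nearby $L$. Fix $L$ with both properties. A vector $a$ is orthogonal to the range of the map $J\mapsto\mathrm{diag}(\Theta^{-1}J\Theta)$ exactly when $\Theta\,\mathrm{diag}(a)\Theta^{-1}$ is symmetric. This matrix commutes with $H$. If it is symmetric, it also commutes with $H^T$, so $a$ is constant. The range therefore consists of all vectors with zero sum, and a suitable $J$ makes the numbers (4.1) equal. □

The second lemma is used to move zero eigenvalues to the left. Its symmetric case goes back to Ballantine's work on products of positive definite matrices [19]. A full proof is in Appendix 1.

**Lemma 4.2** *Let $B\in\mathbb R^{d\times d}$ with $\det B>0$, and let $B\ne B^T$ if $d\ge2$. Then $\det(\mu B+Z)$ is stable for some accretive $Z$. If $x^TBx>0$ for some $x$, then $Z$ can be chosen symmetric.*

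The third lemma describes the solvability of (1.1) without regard to stability (see Appendix 2). If $\Lambda$ has distinct eigenvalues $\lambda_j$ with eigenvectors $\xi_j$, we write $x_j:=X\xi_j$, taking $\xi_j$ real when $\lambda_j$ is real. For stable $\Lambda$, let $Y$ be the unique solution of
$$\Lambda^TY+Y\Lambda=-2X^TCX.\tag{4.2}$$

**Lemma 4.3** *Let $M\succ0$ and $C\in\mathscr S^n$ be given, and let $\Lambda$ be stable.*

(a) *Suppose that the $\lambda_j$ are distinct. A solution with $K\succ0$ exists if and only if $x_j^T(C+\lambda_jM)x_j>0$ for every real $\lambda_j$. In any solution, $X^TGX$ and $X^TNX$ are determined by $M,C,K$ and the data.*

(b) *A solution with $K\succ0$ and $N=0$ exists if and only if $Y\succ X^TMX$. In any solution with $N=0$, the matrices $X^TKX$ and $X^TGX$ are determined by $M,C$ and the data.*

With these tools we show that stability adds exactly one scalar inequality to feasibility.

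**Theorem 4.4** *Let $\Lambda$ be stable, let $n\ge2k$, and let $(M,C,K,G,N)$ be a solution with $K\succ0$. A stable solution $(M,C,K',G',N')$ with $K'\succ0$ exists if and only if*
$$\mathrm{Tr}(M^{-1}C)+\mathrm{Tr}\,\Lambda>0.$$
*If this inequality holds and $N=0$, one can take $N'=0$.*

*Proof* Necessity is (1.4). For sufficiency, assume (1.2).

*Step 1: a family of solutions.* Let $R:=\Lambda+D_1$. The first block row of (1.1) reads $P_1=-R\Lambda$. Since $P_1$ is accretive, $R$ is nonsingular, and
$$E:=I-\Lambda R^{-T}=I+R^{-1}P_1R^{-T}$$
is accretive. Take parameters $W\in\mathbb R^{(n-k)\times k}$, $G_4\in\mathscr K^{n-k}$ and $s\in\mathbb R^n$ with $X^Ts=0$, where $s=0$ if $n$ is even. Define
$$D':=\begin{bmatrix}D_1&2C_2-W^T\\W&C_4+G_4\end{bmatrix},\qquad U:=\begin{bmatrix}I\\WR^{-1}\end{bmatrix},\qquad P_0:=UP_1U^T+ss^T.\tag{4.3}$$
The symmetric part of $D'$ is $C$. We also have
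$$U^TX=I,\qquad X\Lambda+D'X=UR.\tag{4.4}$$
Hence $P_0X=-UR\Lambda=-X\Lambda^2-D'X\Lambda$, so the pencil $Q_0(\lambda):=\lambda^2I+\lambda D'+P_0$ matches the data.

*Step 2: factorization.* Put $F:=X\Lambda U^T$. By (4.4), $(D'+F)F=-UP_1U^T$. Since $s^TF=0$, we obtain
$$Q_0(\lambda)=(\lambda I+D'+F+\lambda^{-1}ss^T)(\lambda I-F),\qquad D'+F=\begin{bmatrix}R&2C_2-EW^T\\W&C_4+G_4\end{bmatrix}.\tag{4.5}$$
For even $n$, let $\mathcal B:=D'+F$ and $d:=n-k$. For odd $n$, let
$$\mathcal B:=\begin{bmatrix}D'+F&s\\-s^T&0\end{bmatrix},\qquad d:=n-k-1.$$
In both cases $d\ge k$, and (4.5) yields
$$\det Q_0(\lambda)=\lambda^d\det(\lambda I-\Lambda)\det(\lambda I+\mathcal B).\tag{4.6}$$

*Step 3: the last factor.* The order of $\mathcal B$ is $2h$, where $h=\lceil n/2\rceil\le n-k$. Let $B$ be the value of $\mathcal B$ when all parameters vanish. Then $\mathrm{Tr}\,B=T+\mathrm{Tr}\,\Lambda>0$ and
$$\mathcal B=B+(E\oplus I)\Gamma,$$
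where $\Gamma$ is the skew-symmetric matrix formed from $W$, $G_4$ and $s$.

Let the coordinates $n-h+1,\dots,n$ form the second group, and let the other $h$ coordinates form the first group. The first group contains $1,\dots,k$ and, for odd $n$, the added coordinate. Therefore every skew-symmetric matrix whose diagonal block on the first group vanishes occurs as $\Gamma$.

Apply Lemma 4.1 with $E\oplus I_{h-k}$. It gives parameters for which $\det(\lambda I+\mathcal B)$ is stable for all large $t$. They have the form $W=tW_0$ and $s=(0;ts_0)$. Since $L$ is nonsingular, the columns of $W_0$, together with $s_0$ when $n$ is odd, are linearly independent.

*Step 4: the kernel of $P_0$.* The subspace
$$\mathcal V:=\{u:U^Tu=0,\ s^Tu=0\}=\{(-R^{-T}W^Ty;\,y):s_0^Ty=0\}$$
has dimension $d$ and meets the range of $X$ only in zero. Both $P_0$ and $P_0^T$ vanish on $\mathcal V$, and $P_0|_{\mathcal V^\perp}$ is accretive.

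If $N=0$, then $Y\succ0$ by Lemma 4.3(b), and (4.2) gives $\mathrm{Tr}(Y^{-1}C_1)=-\mathrm{Tr}\,\Lambda>0$. So $x^TC_1x>0$ for some $x$. Choose $y$ with $W_0^Ty=-R^Tx$ and $s_0^Ty=0$. Then $u:=(x;y/t)$ lies in $\mathcal V$, and $u^TCu>0$ for large $t$.

Fix $t$ so large that $\det(\lambda I+\mathcal B)$ is stable and, if $N=0$, $u^TCu>0$. If $d\ge2$, a small change of $G_4$ makes $D'|_{\mathcal V}$ nonsymmetric, because $\mathcal V$ projects injectively into the last $n-k$ coordinates. This change preserves the stability just obtained and leaves $P_0$ and $\mathcal V$ unchanged.

*Step 5: the zero eigenvalues.* For any matrix $Z$, as $\epsilon\to0$,
$$\epsilon^{-d}\det\big(Q_0(\epsilon\mu)+\epsilon Z\big)\to\det P_0|_{\mathcal V^\perp}\cdot\det(\mu D'|_{\mathcal V}+Z|_{\mathcal V}).\tag{4.7}$$
For $Z=0$, (4.6) shows that the limit is $\mu^d\det(-\Lambda)\det\mathcal B$. Hence $\det D'|_{\mathcal V}>0$. Lemma 4.2 gives an accretive $Z_0$ on $\mathcal V$ for which $\det(\mu D'|_{\mathcal V}+Z_0)$ is stable. If $N=0$, we take $Z_0$ symmetric, as Step 4 permits.

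Let $\Pi$ be a projection onto $\mathcal V$ with $\Pi X=0$, and set $P':=P_0+\epsilon\Pi^TZ_0\Pi$ with $\epsilon>0$. Then $P'$ is accretive, $P'X=P_0X$, and $P'$ is symmetric if $N=0$. For small $\epsilon$, the $2n-d$ nonzero eigenvalues in (4.6) stay in the open left half-plane. The other $d$ enter it by (4.7). Splitting $D'$ and $P'$ into symmetric and skew-symmetric parts gives the required solution. □

Lemma 4.3 turns the theorem into explicit tests.

**Corollary 4.5** *Let $M\succ0$ and $C\in\mathscr S^n$ be given, let $\Lambda$ be stable and let $n\ge2k$.*

(a) *If the $\lambda_j$ are distinct, a stable solution with $K\succ0$ exists if and only if $T+\mathrm{Tr}\,\Lambda>0$ and $x_j^T(C+\lambda_jM)x_j>0$ for every real $\lambda_j$.*

(b) *A stable solution with $K\succ0$ and $N=0$ exists if and only if $T+\mathrm{Tr}\,\Lambda>0$ and $Y\succ X^TMX$.*

In both cases the admissible damping matrices form a convex set. In case (a), it is a single open half-space when no measured eigenvalue is real.

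### 4.2 Prescribed mass, damping and stiffness

We now keep all three symmetric matrices. The determinant of a skew-symmetric pencil is a square, so a strong regular update of this type doubles the measured eigenvalues. This explains the factor 2 in the next theorem.

**Theorem 4.6** *Let $\Lambda$ be stable, let $n\ge2k$, and let $(M,C,K,G,N)$ be a solution with*
$$\tau:=\mathrm{Tr}(M^{-1}C)+2\,\mathrm{Tr}\,\Lambda>0.$$
*If $n$ is odd, assume also that $0\ne K\succeq0$ and $\tau>\lambda_{\min}(M^{-1}C)$. Then there are $\Gamma,\Psi\in\mathscr K^n$ such that $(M,C,K,G+t\Gamma,N+t\Psi)$ is a solution for every $t$ and is stable for all large $t$.*

*For even $n$, as $t\to\infty$, $2k$ eigenvalues converge to those of $\Lambda\oplus\Lambda$, and the real parts of the others converge to $-\tau/(2n-2k)$.*

*Proof* Let $M=I$. For even $n$, put $\mathcal V:=\{0\}$. For odd $n$, we have $\lambda_{\max}(C)>0$ and $\lambda_{\min}(C)<\tau$. So the unit vectors with $0<v^TCv<\tau$ form a nonempty open subset of the sphere. Choose one outside the range of $X$ with $v^TKv>0$, and put $\mathcal V:=\mathrm{span}\{v\}$. In both cases $Q|_{\mathcal V}$ is stable.

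We work in $\mathcal V^\perp$, which has dimension $2m\ge2k$. The orthogonal projection $\tilde X$ of $X$ onto this space has rank $k$. Set
$$\beta:=\frac{\mathrm{Tr}\,C|_{\mathcal V^\perp}+2\,\mathrm{Tr}\,\Lambda}{4m-2k}>0,\qquad F_0:=\tilde X(\Lambda+\beta I)(\tilde X^T\tilde X)^{-1}\tilde X^T,\qquad B:=C|_{\mathcal V^\perp}+2F_0.$$
Then $\mathrm{Tr}\,B=4m\beta$.

Split $\mathcal V^\perp$ into two orthogonal subspaces of dimension $m$, the first containing the range of $\tilde X$. By Lemma 2.1(b), they have orthonormal bases $u_j$ and $w_j$ for which $u_j^TBu_j$ and $w_j^TBw_j$ do not depend on $j$. Let
$$\Gamma:=\sum_{j=1}^mj\,(u_jw_j^T-w_ju_j^T).$$
Then $\tilde X^T\Gamma\tilde X=0$. The eigenvalues of $\Gamma$ are simple, and its eigenvectors $z=(u_j\pm iw_j)/\sqrt2$ satisfy $\mathrm{Re}\,z^*Bz=2\beta$. Define
$$F_1:=\Gamma^{-1}F_0^T\Gamma,\qquad F:=F_0+F_1-\beta I,\qquad\Psi:=-\Gamma F=\beta\Gamma-\Gamma F_0-F_0^T\Gamma.\tag{4.8}$$
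The matrix $\Psi$ is skew-symmetric. Since $F_1\tilde X=0$, we have $F\tilde X=\tilde X\Lambda$ and $F_1F_0=0$.

The last identity gives $(\zeta I-F_1)(\zeta I-F_0)=\zeta(\zeta I-F_0-F_1)$. Taking determinants at $\zeta=\lambda+\beta$, we obtain
$$\det(\lambda I-F)=(\lambda+\beta)^{2m-2k}\det(\lambda I-\Lambda)^2.$$
Furthermore, $z^*F_1z=z^*F_0^Tz$ for each unit eigenvector $z$ of $\Gamma$. Therefore
$$\mathrm{Re}\,z^*(C+F)z=\mathrm{Re}\,z^*Bz-\beta=\beta.$$

Extend $\Gamma,F,\Psi$ by zero on $\mathcal V$. Then $\Gamma X\Lambda+\Psi X=\Gamma(\tilde X\Lambda-F\tilde X)=0$, so (1.1) is preserved. The remaining assertions follow from Lemma 2.3(a) and (b). □

As a consequence, a stability-constrained updating problem with no cost on $G,N$ is convex up to an explicit error.

**Corollary 4.7** *Fix $M\succ0$ and estimates $C_0,K_0$. Let $\Lambda$ be stable and let $n\ge2k$ be even. Let $\delta_{\rm st}$ be the infimum of $\|(C,K)-(C_0,K_0)\|_F$ over the stable solutions with mass $M$ and $K\succeq0$. Let $\delta$ be the value of the convex problem in which stability is replaced by $T+\mathrm{Tr}\,\Lambda\ge0$. Then*
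$$\delta\le\delta_{\rm st}\le\delta+\frac{\|M\|_2\,|\mathrm{Tr}\,\Lambda|}{\sqrt{n-k}}.$$

*Proof* The first inequality follows from (1.4). The matrix $M':=M-MX(X^TMX)^{-1}X^TM$ satisfies $M'X=0$, $\mathrm{Tr}(M^{-1}M')=n-k$ and $\|M'\|_F\le\sqrt{n-k}\,\|M\|_2$. Given a feasible point of the convex problem, replace $C$ by $C+\theta M'$ with any $\theta>|\mathrm{Tr}\,\Lambda|/(n-k)$. This preserves (1.1) and makes $\tau$ positive, so Theorem 4.6 applies. □

## 5 Examples and sharpness

In all examples $M=I$, and $X$ is as in (1.2) when data are prescribed.

**Example 5.1** (The factor 2 in Theorem 4.6) Let $n>k$, and let $\Lambda$ be any stable matrix with distinct eigenvalues. Take
$$C=-(\Lambda+\Lambda^T)\oplus C_4,\qquad K=\Lambda^T\Lambda\oplus I.$$
Then $G=N=0$ gives a solution. For $C_4=0$, this is the normalized form of the unperturbed test model in [7, Example 5.1]. By Lemma 4.3(a), every solution with these $M,C,K$ has $G_1=N_1=0$. By the second block row of (1.1), its pencil has the form
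$$Q(\lambda)=\begin{bmatrix}(\lambda I-\Lambda^T)(\lambda I-\Lambda)&-(\lambda I-\Lambda^T)W^T\\W(\lambda I-\Lambda)&*\end{bmatrix}.$$
Thus $\det(\lambda I-\Lambda)^2$ divides $\det Q(\lambda)$, and the other $2n-2k$ eigenvalues have sum $-\tau=-\mathrm{Tr}\,C_4$. So $\tau>0$ is necessary for stability. The limit $-\tau/(2n-2k)$ in Theorem 4.6 cannot be lowered for this model either.

**Example 5.2** (The order in Theorem 4.6) Let $k<n\le2k-2$ and $\sigma>k$. Let $\Lambda$ be upper triangular with diagonal $-1,\dots,-k$ and all entries above the diagonal equal to $-2\sigma$. With $e=(1,\dots,1)^T$, the matrix $P_1:=\Lambda+\sigma ee^T$ has symmetric part $\mathrm{diag}(\sigma-j)\succ0$. Take
$$Q(\lambda)=(\lambda I-P_1\Lambda^{-1})(\lambda I-\Lambda)\ \oplus\ (\lambda^2+c\lambda+1)I.$$
This is a solution with $K\succ0$, and $\tau>0$ for large $c$. By Lemma 4.3(a), all solutions with the same $M,C,K$ share its leading block, which has rank one at $\lambda=1$. For each of them, $\mathrm{rank}\,Q(1)\le1+2(n-k)<n$. Hence none is stable.

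**Example 5.3** (The order in Corollary 4.5(b)) Let $k<n<2k$ and $\Lambda=-\mathrm{diag}(2,\dots,k+1)$. Take
$$Q(\lambda)=(\lambda+1)(\lambda I-\Lambda)\oplus(\lambda^2+c\lambda+1)I,\qquad k+(n-k)c=\tfrac12.$$
This solution has $K\succ0$, $N=0$ and $T+\mathrm{Tr}\,\Lambda=\frac12$. By Lemma 4.3(b), every solution with the same $M,C$ and with $N=0$ has the same leading block, which vanishes at $\lambda=-1$. Its rank there is at most $2(n-k)<n$, so $-1$ is an unmeasured eigenvalue. The other unmeasured eigenvalues have sum $\frac12$, and the solution is unstable.

**Example 5.4** (Odd order in Theorem 3.3) Let $n\ge3$ be odd, and take
$$C=\mathrm{diag}(-3,2,\dots,2),\qquad K=\mathrm{diag}(1,-4,\dots,-4).$$
Then (1.3) holds for all small $N$. However, $\det Q(1)=\det(-I+G+N)<0$ for every $G$, so there is a real eigenvalue greater than 1. The additional assumption for odd $n$ therefore cannot be omitted.

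## 6 Concluding remarks

In this paper, we have shown that for stable data with $k\le n/2$, prescribed mass and damping, and positive definite stiffness, stability adds a single trace inequality to the constraints of the IDGEP. If the stiffness is also prescribed and $n$ is even, the best condition of this form counts the measured eigenvalues twice. We have also characterized gyroscopic stabilizability for $N\ne0$ when $n$ is even, $C\succeq0$ or $K\succeq0$.

The updates constructed here may be large, and we make no claim that they have minimal norm. We do not determine the stable solutions for $k>n/2$. Gyroscopic stabilizability remains undecided when neither $C$ nor $K$ is positive semidefinite and either $N=0$, or $n$ is odd and (3.1) fails.

## 7 Appendix 1

We prove Lemma 4.2. Let $S:=(B+B^T)/2$.

Suppose first that $S\preceq0$. Then $\det(-B)\ge0$, so $d$ is even. Lemma 3.1 with $P=B$ and $C=I$ gives a nonsingular $\Gamma\in\mathscr K^d$ for which $\det(B+\mu\Gamma)$ is stable. The reversed polynomial $\det(\mu B+\Gamma)$ is stable too. Take $Z:=\Gamma+\epsilon I$ with small $\epsilon>0$.

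Now suppose that $x^TBx>0$ for some $x$. We claim that $\Theta^TB\Theta$ has positive leading principal minors for some nonsingular $\Theta$. Granting this, Lemma 2.1(a) gives a positive diagonal $\Delta$ such that $\Delta\Theta^TB\Theta$ has positive eigenvalues. For $Z:=(\Theta\Delta\Theta^T)^{-1}\succ0$, the matrix $Z^{-1}B$ has the same eigenvalues. Hence all zeros of $\det(\mu B+Z)$ are negative.

We prove the claim by induction on $d$. For $d\le2$, take $x$ as the first basis vector. For $d\ge3$, we first find $v,y$ with
$$v^TBv>0,\qquad q(v,y)>0,\tag{7.1}$$
where $q$ is defined by (2.3). If $S\succ0$, any independent pair works. Otherwise, there is $v_0\ne0$ with $v_0^TSv_0=0$ such that $B^Tv_0$ is not a positive multiple of $Bv_0$:

- If $S$ is singular, take $v_0\in\ker S$, so that $B^Tv_0=-Bv_0$.
- If $S$ is nonsingular, it is indefinite. The matrix $B^{-1}B^T$ is not scalar, since $B$ is neither symmetric nor skew-symmetric. Its real eigenvectors therefore lie in finitely many hyperplanes. The set $\{v\ne0:v^TSv=0\}$ is a smooth hypersurface. It contains no open piece of a hyperplane, because a nonsingular form in $d\ge3$ variables cannot vanish on a hyperplane. So it contains a vector $v_0$ that is not an eigenvector.

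Choose $y$ with $(y^TBv_0)(y^TB^Tv_0)<0$. Then $q(v_0,y)>0$, and (7.1) holds for $v=v_0\pm\epsilon x$ with a suitable sign and small $\epsilon>0$.

By Remark 2.2, a further small move of $v$ makes $B':=B/\mathrm{span}\{v\}$ nonsymmetric. This matrix has positive determinant. At the projection of $y$ onto $v^\perp$, its quadratic form equals $q(v,y)/v^TBv>0$. By induction, $B'$ has positive leading principal minors in some basis of $v^\perp$. Placing $v$ before this basis proves the claim. □

## 8 Appendix 2

We prove Lemma 4.3, assuming (1.2). Since $\Lambda$ is nonsingular, the second block row of (1.1) can always be satisfied by the choice of the off-diagonal block of $G$. Any $K_1\succ0$ extends to $K_1\oplus I\succ0$. So only the first block row matters.

(a) Put $S(\lambda):=\lambda^2M+\lambda C+K$, $g_{ij}:=x_i^TGx_j$ and $n_{ij}:=x_i^TNx_j$. The first block row is equivalent to
$$\lambda_jg_{ij}+n_{ij}=-x_i^TS(\lambda_j)x_j,\qquad1\le i,j\le k.$$
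For $i\ne j$, the equations $(i,j)$ and $(j,i)$ determine $g_{ij}=-g_{ji}$ and $n_{ij}=-n_{ji}$ uniquely, because $\lambda_i\ne\lambda_j$. Hence complex skew-symmetric $G_1,N_1$ exist exactly when
$$x_j^TKx_j=-\lambda_j\,x_j^T(C+\lambda_jM)x_j,\qquad j=1,\dots,k.\tag{8.1}$$
They are unique, and therefore real.

For real $\lambda_j<0$, equation (8.1) and $K\succ0$ give the stated inequality. Conversely, assume these inequalities. Choose $K_1$ block diagonal in the basis formed by the real $x_j$ and by the real and imaginary parts of one $x_j$ from each conjugate pair. The $1\times1$ blocks prescribed by (8.1) are positive. For a $2\times2$ block, (8.1) prescribes only the off-diagonal entry and the difference of the diagonal entries, so the block can be taken positive definite.

(b) For $N=0$, the first block row reads $C_1+G_1=-\Lambda-K_1\Lambda^{-1}$. Its skew-symmetric part determines $G_1$. Its symmetric part says that $I+\Lambda^{-T}K_1\Lambda^{-1}$ solves (4.2). Thus $K_1=\Lambda^T(Y-I)\Lambda$, which is positive definite exactly when $Y\succ I=X^TMX$. □
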